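# Valid Post-Detection Inference Without Correction for Trend Filtering of Degree Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests at estimated change points are usually corrected for the fact that the same data located them. We ask whether trend filtering needs this correction, and find that the answer depends on its degree $r$. For $r\ge 2$, the detrended noise in windows of width $h=o(n)$ around the detected change points is asymptotically standard Gaussian and independent of the entire fit, in total variation. Classical $z$, $t$ and $F$ procedures on these windows are therefore asymptotically valid given the fit, even when every detection is false. The result is uniform over spline signals with separated knots and arbitrary amplitudes, for a penalty of order $\sigma n^{r+1/2}$. For the first detected change point it also holds for discontinuous signals, and the worst-case error has order $(h/n)^{r-3/2}$, up to a power of $\log(n/h)$. For $r\le1$ the conclusion fails completely: a window test of any given nominal level can reject at every false detection.

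## 1 Introduction

Change point methods are used in econometrics, genomics and climatology, and a detection is commonly followed by a test of its significance. We consider the model

$$y_i=f_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

where $f$ is deterministic and the $\varepsilon_i$ are independent standard normal variables. Trend filtering of degree $r$ (Kim et al., 2009; Tibshirani, 2014) fits a piecewise polynomial whose knots serve as estimated change points. The PRUTF algorithm of Mehrizi and Chenouri (2020) is a modification of its solution path.

Inference at these knots was introduced by Hyun et al. (2018), using the truncated Gaussian pivot of Lee et al. (2016). Mehrizi and Chenouri (2021) developed polyhedron, global and local post-detection procedures for PRUTF of every degree. Their simulations concern $r=0$ and $r=1$. Polyhedron intervals have infinite expected length (Kivaranovic and Leeb, 2021), and the length bounds for the global and local intervals contain a term proportional to the penalty.

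Several approaches reduce this cost. Liu et al. (2018), Jewell et al. (2022), Duy and Takeuchi (2022) and Carrington and Fearnhead (2025) condition on less. Leiner et al. (2025) randomize the data. Gavioli-Akilagun and Fryzlewicz (2025) calibrate local tests simultaneously over locations. Each of these changes the detection rule or the reference distribution.

Unadjusted inference is known to be valid when the selected model is deterministic with high probability (Zhao et al., 2021). When the signal is weak, ignoring selection is typically at its most harmful (Neufeld et al., 2026, Remark 2).

In this paper we show that trend filtering of degree at least two is an exception. Its knots remain random, yet local inference needs no adjustment. The knots are extrema of a dual vector, which is an $(r+1)$-fold sum of the residuals. For $r\le1$, the curvature of this vector depends only on nearby residuals, so a detection constrains them. For $r\ge2$, the curvature accumulates over a long stretch of data, and a short window contributes little to it.

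Conditioning a smooth Gaussian process on a local maximum is a classical subject (Lindgren, 1970). Taylor et al. (2016) and Green and Taylor (2025) use it, through the Kac–Rice formula, to construct selective corrections. That picture motivates our question, although our proofs use a different argument.

### 1.1 Summary

Our contributions are as follows.

- For $r\ge2$, a change of the data in a short window can be offset by a much smaller change outside it, leaving the fit exactly the same. This gives a finite-sample bound on the selection effect for every signal.
- For the first change point of trend filtering or PRUTF, we determine the order of the selection effect up to a logarithmic factor. It vanishes uniformly if and only if $h=o(n)$.
- For spline signals, the knots of the full fit form well separated singletons and adjacent pairs with high probability. Duval and Peyré (2017) found such pairs for the lasso on fine grids, assuming low noise and a nondegenerate dual certificate. We assume neither. It follows that classical inference is valid jointly at all detected change points.
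- For $r\le1$, the selection effect is asymptotically as large as possible.

To our knowledge, this is the first guarantee for intervals of the classical length at knots of unrandomized trend filtering that does not rely on the knots becoming deterministic.

Section 2 gives the definitions and Section 3 constructs the perturbation. Sections 4 and 5 treat $r\ge2$ and $r\le1$, respectively. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Notations and Preliminaries

### 2.1 Notations

Let $m=n-r-1$, and let $D$ be the $m\times n$ difference matrix of order $r+1$. Vectors in $\mathbb R^m$ are extended by zero to $\mathbb Z$. With $\nabla v_i=v_i-v_{i-1}$, we have $D^Tv=(-1)^{r+1}\nabla^{r+1}v$. Let $P$ be the projection onto polynomials of degree at most $r$, and put $\mathcal I=(DD^T)^{-1}D$, so that $D^T\mathcal Iz=z-Pz$.

The Euclidean norm is $\|\cdot\|$. For an interval $I$ of integers, define

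$$M_I(z)=|I|^{-1/2}\max_{I'\subseteq I}\Big|\sum_{i\in I'}z_i\Big|\le\|z\|,$$

where $I'$ ranges over subintervals. The positive constants $c$ and $C$ may change between lines. Unless stated otherwise, they depend only on $r$ and, where these appear, on $\delta$ and $\Lambda$.

### 2.2 Detection Rules

The trend filtering fit $\hat f$ minimizes $\frac12\|y-z\|^2+\lambda\|Dz\|_1$ over $z$. The fit and its dual vector $\hat u$ are characterized by

$$y=\hat f+D^T\hat u,\qquad \|\hat u\|_\infty\le\lambda,\qquad \hat u_j=\lambda\,\mathrm{sign}(D\hat f)_j\ \text{ if }(D\hat f)_j\ne0; \tag{1}$$

see Tibshirani and Taylor (2011). We study two rules.

- **Full fit.** The penalty $\lambda>0$ is deterministic, and the knot set is $\hat S=\{j:(D\hat f)_j\neq0\}$.
- **First step.** The penalty is $\lambda=\lambda_1=\|\mathcal Iy\|_\infty$, so $\hat u=\mathcal Iy$ and $\hat f=Py$. The set $\hat S$ consists of the almost surely unique maximizer of $|\hat u_j|$. This is the first step of both the trend filtering path and PRUTF.

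In both cases the signs are $\hat s_j=\hat u_j/\lambda$ for $j\in\hat S$, and the *output* is $O=(\lambda,\hat f,\hat S,\hat s)$. The detected change points $\hat\tau_1<\dots<\hat\tau_J$ are the left endpoints of the maximal runs of consecutive knots.

### 2.3 Window Inference

For an integer $h\ge1$, the window at $j$ is $W(j,h)=\{j-h+1,\dots,j+h+r\}$. A *contrast* on this window is a vector supported on it and orthogonal to all polynomials of degree at most $r$. By counting dimensions, the contrasts are exactly the vectors $D^Tw$ with $w$ supported on $|i-j|<h$. The case $h=1$ gives the spike contrast of Hyun et al. (2018), the main target of Mehrizi and Chenouri (2021). For $r=0$, the window is that of Jewell et al. (2022).

Let $\xi_j$ be the residual from regressing $\varepsilon$ on a polynomial of degree $r$ over $W(j,h)$. To define it near the boundary, we extend $\varepsilon$ to $\mathbb Z$ by independent standard normals. For deterministic $j$, the law of $\xi_j$ is the standard Gaussian law $\gamma_h$ on the space of contrasts.

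We measure the selection effect by

$$\Delta(f,h)=d_{TV}\Big((O,\xi_{\hat\tau_1},\dots,\xi_{\hat\tau_J}),\ (O,\xi^*_1,\dots,\xi^*_J)\Big),$$

where the $\xi_k^*$ are independent draws from $\gamma_h$, independent of $y$. Equivalently, $\Delta$ is the expected total variation distance between $\gamma_h^{\otimes J}$ and the conditional law of the window noises given $O$.

This quantity controls all classical window procedures. Let $\eta$ be a nonzero contrast at a detected change point, chosen after seeing $O$. Then $\eta^T(y-f)=\sigma\eta^T\xi_{\hat\tau_k}$, and hence

$$E\Big[\Big|\Pr\Big(|\eta^Ty-\eta^Tf|\le z_{1-\alpha/2}\,\sigma\|\eta\|\ \Big|\ O\Big)-(1-\alpha)\Big|\,1\{J\ge1\}\Big]\le\Delta(f,h). \tag{2}$$

If $f$ is a polynomial of degree at most $r$ on the window, the usual $t$ and $F$ statistics for departures from that polynomial are also functions of $\xi_{\hat\tau_k}$. Thus $\Delta$ controls their levels when $\sigma$ is unknown.

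## 3 Construction of a Perturbation That Preserves the Fit

Fix an integer $L\ge2(h+r)$ and put

$$\rho=(h/L)^{r-3/2}.$$

We call a knot $j$ *$L$-isolated* if

$$\hat S\cap(j-3L,j+3L)\subseteq\{j,j+1\},\qquad W(j,L)\subseteq[1,n],\qquad \sigma L^{r+1/2}\le\lambda .$$

This is a property of the output. We also use the observable event

$$\mathcal G_j=\{\hat s_j\hat u_i\ge0\text{ for all }|i-j|<L\}.$$

**Theorem 1.** *Let $r\ge2$, $W(j,L)\subseteq[1,n]$ and $s\in\{-1,1\}$. There are a constant $C_0=C_0(r)$ and a continuous map $x\mapsto a=a_{j,s}(x)$, defined on the contrasts on $W(j,h)$, with the following properties. Write $K=M_{W(j,h)}(x)$.*

*(a) The vector $a$ is supported on $W(j,L)\setminus W(j,h)$. Moreover, $\|a\|\le C_0\rho K$ and $|a^Tz|\le C_0\rho K\,M_{W(j,L)}(z)$ for every $z$.*

*(b) Suppose that, for the data $y$, the knot $j$ is $L$-isolated with sign $s$ and $\mathcal G_j$ holds. If $C_0\rho K\le\sigma$, then $y+x+a$ has the same output as $y$. The two dual vectors agree outside $|i-j|<L$.*

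The proof is given in Appendix A.2. The correction $a$ is smaller than $x$ by the factor $\rho$, and it does not depend on $y$.

## 4 Post-Detection Inference Without Correction

### 4.1 Arbitrary Signals

Theorem 1 lets us replace the window noise by an independent copy at the cost of a small Gaussian shift.

**Theorem 2.** *Let $r\ge2$ and $f\in\mathbb R^n$, and use either detection rule.*

*(a) Let $\mathcal E$ be an event of positive probability, determined by $O$, on which $j$ is $L$-isolated. Let $B_O$ be a rejection region depending measurably on $O$, with $\gamma_h(B_O)\le\alpha$. Then*

$$\Pr(\xi_j\in B_O,\ \mathcal G_j\mid\mathcal E)\le\alpha+C\rho\log\frac{e}{\Pr(\mathcal E)} .$$

*(b) Let $\Omega_L$ be the event that every detected change point $j$ is $L$-isolated and satisfies $\mathcal G_j$. Put $J_L=1$ for the first step and $J_L=n/L$ for the full fit. For $L\le n$,*

$$\Delta(f,h)\le\Pr(\Omega_L^c)+CJ_L\,\rho\log(en/h).$$

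The proof is given in Appendix A.3.

**Remark 1.** Part (a) bounds the conditional error of an analyst who reports the classical test when $\mathcal G_j$ holds and abstains otherwise. For the full fit, $\mathcal E$ may be the polyhedron $\{\hat S=S,\hat s=s\}$. There are at most $(2n)^k$ such events with at most $k$ knots. Among these, the logarithm is therefore $O(k\log n)$, except on events of total probability at most $1/n$.

We next show that $\Omega_L$ is likely under conditions on the signal alone.

### 4.2 The First Change Point

Let $\mathcal P_n(\delta)$ be the class of piecewise polynomials of degree at most $r$ whose segments have length at least $\delta n$. They may be discontinuous, and their coefficients are unrestricted.

**Theorem 3.** *Let $r\ge2$ and use the first step rule.*

*(a) For $1\le h\le n$,*

$$\sup_{f\in\mathcal P_n(\delta)}\Delta(f,h)\le C\,(h/n)^{r-3/2}\,\{\log(en/h)\}^{r^2}.$$

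*(b) For $n\ge n_0(r)$ and $1\le h\le n/20$,*

$$\Delta(0,h)\ge c\,(h/n)^{r-3/2}.$$

*Moreover, when $f=0$, we have $\Pr(\hat\tau_1=j)\ge c/n$ for every $j\in[n/3,2n/3]$.*

The proof is given in Appendix A.4. By (2), the classical spike interval has coverage error at most of order $n^{-1/2}$ for quadratic fits and $n^{-3/2}$ for cubic fits, up to logarithms. The last statement of the theorem shows that this is not explained by a nearly deterministic selection.

### 4.3 All Change Points

We now take $\lambda=\Lambda\sigma n^{r+1/2}$ for a fixed $\Lambda>0$. This is the order of $\lambda_1$ under pure noise. In particular, when $f=0$, the probability of a false detection stays bounded away from zero (Lemma A.3).

Let $\mathcal S_n(\delta,B)$ consist of the signals $f=f^0+f^1$ such that $\|f^1\|\le B\sigma$ and the elements of $\mathrm{supp}(Df^0)\cup\{0,n\}$ are at least $\delta n$ apart. The nonzero entries of $Df^0$ may have any signs and sizes, so staircase patterns are included.

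**Theorem 4.** *Let $r\ge2$ and use the full fit with $\lambda=\Lambda\sigma n^{r+1/2}$.*

*(a) The change points are isolated at a scale proportional to $n$:*

$$\lim_{\theta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal S_n(\delta,B)}\Pr\big(\Omega_{\lfloor\theta n\rfloor}^c\big)=0 .$$

*(b) For every sequence $h=o(n)$,*

$$\sup_{f\in\mathcal S_n(\delta,B)}\Delta(f,h)\longrightarrow0 .$$

The proof is given in Appendix A.5. The permitted windows are wide enough to separate true changes from false ones.

**Corollary 1.** *In the setting of Theorem 4, let $f_i=F(i/n)$, where $F$ is a fixed spline of degree $r$ with simple knots in $(0,1)$. Let $n^{2r/(2r+1)}\ll h\ll n$. At each detected change point $j$, apply the two-sided $z$-test whose contrast is the window residual of $(i-j)_+^r$.*

*With probability tending to one, each true knot has exactly one detected change point within $2h$ observations of it. The p-values of these change points tend to zero in probability. The remaining p-values are asymptotically independent and uniform, given $O$.*

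The proof is given in Appendix A.6.

## 5 Failure for Piecewise Constant and Linear Fits

The restriction to $r\ge2$ is necessary.

**Theorem 5.** *Let $r\in\{0,1\}$, $f=0$ and $\log n\ll h\ll n$. Use the first step rule, or the full fit with $\lambda=\Lambda\sigma n^{r+1/2}$. For every $\alpha\in(0,1)$ there are rejection regions $B_n$ with $\gamma_h(B_n)\le\alpha$ such that*

$$\Pr\big(\xi_{\hat\tau_k}\in B_n\text{ for all }k\le J\big)\longrightarrow1 .$$

*Consequently $\Delta(0,h)=\Pr(J\ge1)-o(1)$. This tends to one for the first step and is bounded away from zero for the full fit.*

The proof is given in Appendix A.7.

**Remark 2.** For $r=0$ the bias is already visible at $h=1$. At a positive knot, (1) gives $y_{j+1}-y_j=(D\hat f)_j+2\hat u_j-\hat u_{j-1}-\hat u_{j+1}\ge0$.

## 6 Discussion

Local inference after trend filtering needs a correction for piecewise constant and linear fits. From degree two onward, in the settings above, the classical intervals are asymptotically valid at their usual length.

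This is consistent with the known long intervals of exact conditional inference. Those intervals cover under every signal and every output, however improbable. The guarantee (2) averages the conditional error over outputs, and the bound in Theorem 2(a) weakens on very rare events.

Several cases remain open. We do not treat later steps of PRUTF, cross-validated penalties or non-Gaussian noise. For discontinuous signals, we control the first change point, but the full fit only through Theorem 2. Theorem 4 gives no rate, and we have not assessed the constants numerically.

## Appendix A

We take $\sigma=1$ throughout.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $I$ be an interval of $N\ge r+1$ integers.*

*(a) The least squares polynomial fit to $z$ on $I$ is bounded by $CN^{-1/2}M_I(z)$. Its residual $x$ satisfies $M_I(x)\le CM_I(z)$.*

*(b) If $x=D^Tw$ is supported on $I$, then $\|\nabla^bw\|_\infty\le N^{r+1/2-b}M_I(x)$ for $0\le b\le r$.*

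*(c) We have $\Pr(M_I(\varepsilon)>t)\le2e^{-t^2/8}$. Also $E\max_jM_{W(j,h)}(\varepsilon)^2\le C\log(en/h)$, where the maximum is over windows inside $[1,n]$.*

*Proof.* The orthonormal polynomials on $I$ of degree at most $r$ have supremum and total variation at most $CN^{-1/2}$. Summation by parts gives (a).

For (b), $\nabla^rw$ is, up to sign, the sequence of partial sums of $x$. Each further summation costs a factor of at most $N$.

The tail bound in (c) is the maximal inequality for a Gaussian random walk. Every window lies in one of $O(n/h)$ fixed intervals of at most twice its length, so a union bound gives the second claim. ∎

**Lemma A.2.** *Let $\theta_p$ be unit vectors with at most $C_1p$ nonzero entries, each at most $C_1p^{-1/2}$ in absolute value. There is an integer $Q=Q(C_1)$ such that, whenever $p_{l+1}\ge Qp_l$,*

$$\Pr\Big(\max_{l\le N}\theta_{p_l}^T\varepsilon\le t\Big)\le\pi_N(t).$$

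*Here $\pi_N$ is universal and $\pi_N(t)\to0$ as $N\to\infty$ for each $t$.*

*Proof.* For $p<p'$, the correlation is at most $C_1^{3/2}(p/p')^{1/2}$. For large $Q$ this is at most $1/2$. By Slepian's inequality we may take for $\pi_N$ the distribution function of $(G_0+\max_{1\le l\le N}G_l)/\sqrt2$, with independent standard normal $G_l$. ∎

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For $L\ge r+1$ and $W(j,L)\subseteq[1,n]$, define

$$\phi_b(i)=\chi(x)x^b,\qquad x=(i-j)/L,\qquad b=0,1,2.$$

Differences of $\phi_b$ of order $k$ are $O(L^{-k})$. Summation by parts therefore gives

$$\|D^T\phi_b\|\le CL^{-r-1/2},\qquad |z^TD^T\phi_b|\le CL^{-r-1/2}M_{W(j,L)}(z). \tag{A.1}$$

By Lemma A.1(b), any combination $\phi$ of these vectors satisfies $\|D^T\phi\|\ge cL^{-r-1/2}\|\phi\|_\infty$.

**Lemma A.3.** *For every $r\ge0$, every $f$ and every integer $b\in[r+1,n/3]$,*

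$$\Pr(\lambda_1\le cb^{r+1/2})\le e^{-\lfloor n/(3b)\rfloor}.$$

*Also, $\Pr(\lambda_1>\Lambda n^{r+1/2})\ge c$ for large $n$.*

*Proof.* Take $x=D^T\phi_0$ with $L=b$. Then

$$|x^Ty|=|(Dx)^T\mathcal Iy|\le Cb^{-2r-1}\lambda_1,$$

so $|x^Ty|/\|x\|\le Cb^{-r-1/2}\lambda_1$. There are $\lfloor n/(3b)\rfloor$ such vectors with disjoint supports. They give independent normal variables of variance one, which proves the first claim. For the second, use one vector with $b=\lfloor n/3\rfloor$. ∎

### A.2 Proof of Theorem 1

Write $x=D^Tw$, with $w$ supported on $|i-j|<h$. Since $r\ge2$, Lemma A.1(b) gives

$$\|\nabla^bw\|_\infty\le CKh^{r+1/2-b},\qquad b=0,1,2. \tag{A.2}$$

Let $\ell$ be the linear function that agrees with $w$ at $j$ and $j+1$. Put $\kappa=\frac12\|\nabla^2w\|_\infty$ and $q_i=(i-j)(i-j-1)$. The sequences $\kappa q\pm(w-\ell)$ are convex and vanish at $j$ and $j+1$. Hence

$$|w-\ell|\le\kappa q\quad\text{on }\mathbb Z. \tag{A.3}$$

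Using the pointwise product, define

$$v=\phi_0\cdot(\ell+s\kappa q),\qquad a=-D^Tv .$$

(a) The vector $v$ is quadratic on $|i-j|\le L/2$. Since $r+1\ge3$ and $h+r\le L/2$, the vector $a$ vanishes on $W(j,h)$. It also vanishes outside $W(j,L)$. By (A.2), $v=\sum_{b=0}^2c_b\phi_b$ with

$$|c_b|\le CKh^{r+1/2-b}L^b\le CK\rho L^{r+1/2}.$$

Both bounds now follow from (A.1).

(b) Put $p=w-v$, so that $x+a=D^Tp$. Since $\phi_0=1$ on the support of $w$, we have $p=\phi_0\cdot(w-\ell-s\kappa q)$. Thus $p$ vanishes at $j$, at $j+1$ and outside $|i-j|<L$. In particular it vanishes on $\hat S$.

By (A.3), $-2\kappa\phi_0q\le sp\le0$. If $C_0$ is large enough, then $C_0\rho K\le1$ implies $2\kappa\le L^{r-3/2}$. Since $\phi_0q<L^2$ and $L^{r+1/2}\le\lambda$, we obtain $-\lambda<sp\le0$. On $\mathcal G_j$ this gives

$$-\lambda<s(\hat u_i+p_i)\le s\hat u_i\le\lambda,\qquad|i-j|<L.$$

For the full fit, $(\hat f,\hat u+p)$ therefore satisfies (1) with data $y+D^Tp$. For the first step, the polynomial fit is unchanged and the new dual vector is $\hat u+p$. Its largest absolute entry has the same location and value as before. ∎

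### A.3 Proof of Theorem 2

Fix a set $T$ of locations with signs $s_j$. Let $\mathcal E$ be an event determined by $O$ on which each $j\in T$ is $L$-isolated with sign $s_j$. If $\mathcal E$ is nonempty, the windows $W(j,L)$, $j\in T$, are disjoint.

Let $\xi=\sum_{j\in T}\xi_j$, with each term extended by zero, and let $\zeta=\varepsilon-\xi$. Form $\xi'$ in the same way from an independent copy $\varepsilon'$. Then $\zeta$, $\xi$ and $\xi'$ are independent. Put $\mathcal G=\bigcap_{j\in T}\mathcal G_j$ and

$$R_j=1+M_{W(j,h)}(\varepsilon)^2+M_{W(j,L)}(\varepsilon)^2 .$$

We claim that, for every measurable set $\mathcal B$,

$$\Pr\big((O,\xi)\in\mathcal B,\ \mathcal E,\ \mathcal G\big)\le\Pr\big((O,\xi')\in\mathcal B,\ \mathcal E\big)+C\rho\sum_{j\in T}E[R_j1_{\mathcal E}]. \tag{A.4}$$

Let $a=\sum_ja_{j,s_j}(\xi_j'-\xi_j)$ and $K_j=M_{W(j,h)}(\xi'_j-\xi_j)$. The vector $a$ depends only on $(\xi,\xi')$ and vanishes on every $W(j,h)$. It therefore lies in the subspace on which $\zeta$ is standard Gaussian.

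Let $O^\sharp$ be the output for the data $f+\zeta+a+\xi'$. Exchanging $\xi$ with $\xi'$, and then translating $\zeta$ by $a$, gives

$$\Pr\big((O,\xi')\in\mathcal B,\ \mathcal E\big)=E\Big[1\{(O^\sharp,\xi)\in\mathcal B,\ O^\sharp\in\mathcal E\}\,e^{-a^T\zeta-\|a\|^2/2}\Big].$$

Let $\mathcal K$ be the event that $C_0\rho K_j\le1$ for all $j\in T$. On $\mathcal E\cap\mathcal G\cap\mathcal K$, Theorem 1(b), applied to each $j$ in turn, gives $O^\sharp=O$. Next, $a^T\zeta=a^T\varepsilon$, so Theorem 1(a) and $e^{-t}\ge1-t$ give

$$1_{\mathcal K}\,e^{-a^T\zeta-\|a\|^2/2}\ge1-C_0\rho\sum_jK_j\big(1+M_{W(j,L)}(\varepsilon)\big).$$

This also holds outside $\mathcal K$, where the right side is negative. Finally, Lemma A.1(a) gives $K_j\le C\{M_{W(j,h)}(\varepsilon)+M_{W(j,h)}(\varepsilon')\}$. Integrating over $\varepsilon'$ proves (A.4).

(a) Apply (A.4) with $T=\{j\}$ for each sign and add the results. By Lemma A.1(c), $Ee^{cR_j}\le C$. Jensen's inequality then gives $E[R_j\mid\mathcal E]\le C\log(e/\Pr(\mathcal E))$.

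(b) Partition the event that all change points are $L$-isolated according to their set $T$ and their signs. On each part, $|T|\le J_L$. Sum (A.4) over the parts and use $E\max_jR_j\le C\log(en/h)$. Add $\Pr(\Omega_L^c)$ and take the supremum over $\mathcal B$. ∎

### A.4 Proof of Theorem 3

(a) Put $t=\log(en/h)$ and $L=\lfloor c_1n/t^{r+1}\rfloor$, where $c_1$ is small. If $L<2(h+r)$, the claim is trivial for large $C$. Assume $L\ge2(h+r)$.

On each segment of $f$, enlarged by one point on the left, $\mathcal If$ is a polynomial of degree at most $2r+1$. By equivalence of norms, the first differences of such a polynomial on $N$ consecutive integers are at most $C/N$ times its maximum modulus there. Thus $\|\nabla\mathcal If\|_\infty\le C\|\mathcal If\|_\infty/n$. Since $\hat u=\mathcal If+\mathcal I\varepsilon$, Lemma A.1 gives

$$\|\nabla\hat u\|_\infty\le\frac Cn\Big(\lambda_1+n^{r+1/2}M_{[1,n]}(\varepsilon)\Big).$$

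Apply Lemma A.1(c), and Lemma A.3 with $b=\lfloor n/(6rt)\rfloor$. With probability at least $1-3e^{-rt}$,

$$M_{[1,n]}(\varepsilon)\le\sqrt{8rt},\qquad\lambda_1\ge c(n/t)^{r+1/2}.$$

On this event $\|\nabla\hat u\|_\infty\le Ct^{r+1}\lambda_1/n$. For small $c_1$, it follows that $L^{r+1/2}\le\lambda_1$ and that $\hat s\hat u_i\ge\lambda_1/2$ for $|i-\hat\tau_1|<L$. The latter forces $W(\hat\tau_1,L)\subseteq[1,n]$, because $\hat u$ vanishes outside $[1,m]$.

Hence $\Pr(\Omega_L^c)\le3(h/n)^r$. Theorem 2(b) finishes the proof, since $(r+1)(r-3/2)+1\le r^2$.

(b) Let $U=\mathcal I\varepsilon$, $L=\lfloor n/5\rfloor$ and $j\in[n/3,2n/3]$. Let $w$, $v$ and $\phi$ be positive multiples of

$$\big(1-(i-j)^2/h^2\big)_+^{r+1},\qquad\phi_1,\qquad\phi_0-\phi_2,$$

respectively, scaled so that their images under $D^T$ have norm one. These images are orthogonal: the first is supported on $W(j,h)$, where the other two vanish, and $v$ and $\phi$ have opposite parity about $j$.

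Before scaling, the first image has norm at most $Ch^{-r-1/2}$. Hence $w_j-w_{j+1}\ge c_0h^{r-3/2}$ for some $c_0>0$.

Put $Z=\varepsilon^TD^Tw$ and $\mathcal E_j=\{U_j>|U_i|\text{ for all }i\ne j\}$. Adding a positive multiple of $w$ to $U$ preserves $\mathcal E_j$. The reflection $U\mapsto U-2Zw$ preserves the law of $U$. Therefore

$$\begin{aligned}d_j&:=\Pr(\mathcal E_j,Z>0)-\Pr(\mathcal E_j,Z<0)\\&=\Pr(U\in\mathcal E_j,\ U-2Zw\notin\mathcal E_j,\ Z>0)\\&\ge\Pr\big(\mathcal E_j,\ Z\ge1,\ U_j-U_{j+1}\le c_0h^{r-3/2}\big).\end{aligned}$$

To bound the last probability, write $U=U^0+Zw+Xv$ with $X=\varepsilon^TD^Tv$. The three terms are independent. Define the norm

$$N(z)=\max_{b\le2}n^{b-r-1/2}\|\nabla^bz\|_\infty\le\|D^Tz\|.$$

By Lemma A.1, $\Pr(N(U^0)\le A)\ge1/2$ for some $A=A(r)$. Shifting a symmetric set by a vector of length $H$ multiplies its standard Gaussian measure by at least $e^{-H^2/2}$. So, for each fixed $H$, the event

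$$N(U^0-H\phi)\le A,\qquad1\le Z\le2 \tag{A.5}$$

has probability at least $c(H)>0$.

We have $v_{j+1}-v_j\asymp n^{r-1/2}$ and $\phi_j-\phi_{j+1}\asymp n^{r-3/2}$. Given $(U^0,Z)$ satisfying (A.5), the condition

$$0<U_j-U_{j+1}\le c_0h^{r-3/2} \tag{A.6}$$

holds for $X$ in an interval of length at least $ch^{r-3/2}n^{1/2-r}$. For $n\ge H$, this interval lies in $[-A',A']$, where $A'$ does not depend on $H$. Thus (A.5) and (A.6) imply $N(U-H\phi)\le A+2+A'$.

The vector $\phi$ is nonnegative, with $\phi_j\asymp n^{r+1/2}$. On $|i-j|\le L/2$ it is quadratic with second difference $-2\phi_j/L^2$, and elsewhere it is at most $3\phi_j/4$.

Choose $H=H(r)$ large. Then $U$ has second differences below $-c_0n^{r-3/2}$ within $|i-j|\le L/2$, so (A.6) makes $j$ its unique maximizer there. Also, $U_j$ exceeds every $U_i$ outside that range and every $-U_i$. Hence $\mathcal E_j$ holds, and

$$d_j\ge ch^{r-3/2}n^{1/2-r}.$$

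The variable $Z$ is a linear function of $\xi_j$, and its sign is symmetric under $\gamma_h$. So $\Delta(0,h)\ge\frac12\sum_jd_j\ge c(h/n)^{r-3/2}$. Taking $h=\lfloor n/20\rfloor$ gives $\Pr(\mathcal E_j)\ge d_j\ge c/n$. ∎

### A.5 Proof of Theorem 4

Part (b) follows from part (a) and Theorem 2(b): take $L=\lfloor\theta n\rfloor$, let $n\to\infty$, and then let $\theta\to0$.

For part (a), the Cauchy–Schwarz inequality gives $\Pr_f(\cdot)\le e^{B^2/2}\Pr_{f^0}(\cdot)^{1/2}$. We may therefore assume $f=f^0$. All bounds below are uniform in $f^0$.

**Rescaling.** Index dual vectors and knots by $x=i/n$. Write $v^{(b)}=n^b\nabla^bv$ and

$$\langle v,w\rangle=\sum_xv(x)w(x),\qquad\langle v,w\rangle_*=n^{2r+1}(D^Tv)^TD^Tw .$$

Let $\|v\|_\circ$ be the Hölder seminorm of order $1/3$ of $v^{(r)}$. It bounds the supremum and the same Hölder seminorm of every $v^{(b)}$, $b\le r$. By Cauchy–Schwarz, $\|v\|_\circ\le\|v\|_*$. Put

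$$u=\frac{\hat u}{n^{r+1/2}},\qquad U=\frac{\mathcal I\varepsilon}{n^{r+1/2}},\qquad g=\frac{\mathcal I(\hat f-f)}{n^{r+1/2}},$$

$$\beta=n^{r+1/2}D\hat f,\qquad\beta^0=n^{r+1/2}Df .$$

Then

$$u=U-g,\qquad|u|\le\Lambda,\qquad\langle u,\beta\rangle=\Lambda\|\beta\|_1,\qquad\langle v,g\rangle_*=\langle v,\beta-\beta^0\rangle .$$

The vector $U$ is standard Gaussian for $\langle\cdot,\cdot\rangle_*$, and it determines $u$, $g$ and $\beta$. The variable $\|U\|_\circ$ is at most $\|P\varepsilon\|$ plus the Hölder seminorm of a Brownian motion interpolating the rescaled partial sums of $\varepsilon$. All its moments are therefore bounded uniformly in $n$.

Let $S_0=\mathrm{supp}\,\beta^0$. Put $d(x)=\mathrm{dist}(x,S_0)$, with $d\equiv1$ if $S_0$ is empty, and $\nu=\sum_xd(x)^2|\beta(x)|$.

**Step 1: a priori bounds.** We show that

$$\|g\|_*^2+\nu\le C(1+\|U\|_\circ)^8,\qquad E|\hat S|\le C. \tag{A.7}$$

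The argument uses an interpolating vector, as in Candès and Fernandez-Granda (2013) and Ortelli and van de Geer (2021).

For $z\in S_0$, let $\chi_z(x)=\chi(2(x-z)/\delta)$, and set

$$q(x)=\sum_{z\in S_0}\mathrm{sign}(\beta^0(z))\,\chi_z(x)\,\big(1-(x-z)^2\big).$$

Then $q=\mathrm{sign}\,\beta^0$ on $S_0$, $|q|\le1-d^2$ on $[0,1]$, and $\|q\|_*\le C$. Hence

$$\langle u,\beta-\beta^0\rangle\ge\Lambda\big(\|\beta\|_1-\|\beta^0\|_1\big)\ge\Lambda\nu+\Lambda\langle q,g\rangle_* . \tag{A.8}$$

Next we approximate $U$. Let $e=\varepsilon-P\varepsilon$ and $\vartheta\in(0,1)$. Let $\bar e$ be the blockwise average of $e$ over blocks with lengths in $[\vartheta n,4\vartheta n]$, or over singletons if $\vartheta n<1$. Put $V_0=n^{-r-1/2}\mathcal I\bar e$.

A sum of $N$ consecutive entries of $e$ is at most $\sqrt n(N/n)^{1/3}\|U\|_\circ$ in absolute value. This fact and Lemma A.1 give

$$\|V_0\|_*\le\|\bar e\|\le C\|U\|_\circ/\vartheta,\qquad\max_{b\le r}\|(U-V_0)^{(b)}\|_\infty\le C\vartheta^{1/3}\|U\|_\circ .$$

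Let $V=V_0+\sum_{z\in S_0}\chi_z\ell_z$, where $\ell_z$ is linear and agrees with $U-V_0$ at $z$ and $z+1/n$. Then $U-V$ vanishes at these pairs of points. As in (A.3),

$$|U-V|\le C\vartheta^{1/3}\|U\|_\circ\,d^2 .$$

Choose $\vartheta=c(1+\|U\|_\circ)^{-3}$. Then $|U-V|\le\Lambda d^2/2$ and $\|V\|_*\le C(1+\|U\|_\circ)^4$, so

$$\langle U,\beta-\beta^0\rangle\le\|V\|_*\|g\|_*+\Lambda\nu/2 . \tag{A.9}$$

The left side equals $\langle u,\beta-\beta^0\rangle+\|g\|_*^2$. With (A.8), this gives

$$\|g\|_*^2+\Lambda\nu/2\le(\|V\|_*+\Lambda\|q\|_*)\|g\|_*,$$

which proves the first bound in (A.7).

The degrees of freedom formula of Tibshirani and Taylor (2012, Theorem 3) states here that $E\,\varepsilon^T(\hat f-f)=E|\hat S|+r+1$. Since $\varepsilon^T(\hat f-f)=\|P\varepsilon\|^2+\langle U,\beta-\beta^0\rangle$, the second bound follows from (A.9). If $S_0$ is empty, this step is valid for all $r\ge0$.

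**Step 2: clusters.** Fix $A$ and let $\mathcal A=\{\|U\|_\circ\le A\}$. On $\mathcal A$, the quantities $\|u\|_\circ$, $\|g\|_*$ and $\nu$ are bounded by a constant $A_1$. Within distance $R_0=\Lambda/(2A_1)$ of a knot, $u$ therefore keeps its sign and $|u|\ge\Lambda/2$. In particular, knots stay away from the boundary. It remains to exclude close knots that are not adjacent on the grid.

For a grid point $z$ and $0<\omega<R\le R_0/2$, let $\mathcal C(z,\omega,R)$ be the event that:

- $\mathcal A$ holds;
- all knots in $(z-R,z+R)$ lie in $[z-\omega,z+\omega]$;
- two of these knots are not adjacent.

These knots have a common sign. By symmetry, in Steps 3 and 4 we take it to be positive. Constants may now depend on $A$, $R$ and the number $d_0$ below, but not on $\omega$. We take $\omega$ small and $n\ge10/\omega$.

At a positive knot, $u$ attains its maximum $\Lambda$. There its first difference changes sign and its centered second difference is nonpositive. At a minimizer of $u$ strictly between two nonadjacent knots, the centered second difference is nonnegative. Hence, on $\mathcal C(z,\omega,R)$,

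$$|u(z)-\Lambda|+|u'(z)|\le C\omega,\qquad|u''(z)|\le C\omega^{1/3}. \tag{A.10}$$

We also need a stability bound. Let $\tilde u,\tilde g,\tilde\beta$ correspond to $\tilde U=U+\phi$. By (1), $\langle\tilde u-u,\tilde\beta-\beta\rangle\ge0$. Since $\tilde u-u=\phi-(\tilde g-g)$, this gives

$$\|\tilde g-g\|_*^2\le\langle\phi,\tilde\beta-\beta\rangle=\langle\phi,\tilde g-g\rangle_* . \tag{A.11}$$

In particular, $\|\tilde u-u\|_\infty\le2\|\phi\|_*$.

**Step 3: clusters away from true knots.** For fixed $R$ and $d_0>0$, we prove

$$\Pr\Big(\bigcup_{z:\,d(z)\ge d_0}\mathcal C(z,\omega,R)\Big)\le C\omega^{1/3}. \tag{A.12}$$

If $|z-z'|\le\omega$, then $\mathcal C(z,\omega,R)\subseteq\mathcal C(z',2\omega,R/2)$. After renaming the radii, it suffices to bound $\sum_z\Pr(\mathcal C_z)$. Here $\mathcal C_z=\mathcal C(z,\omega,R)$, and $z$ ranges over an $\omega/4$-separated set on which $d(z)\ge d_0/2$. We discard empty events and regard each $\mathcal C_z$ as a set of values of $U$. The plan is to show that certain translates of these sets overlap very little.

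Let $\psi_z(x)=\chi((x-z)/R)(x-z)^2$, so that $\|\psi_z\|_*\le C$. Fix a constant $T>0$ with $2T\|\psi_z\|_*\le\Lambda$ for all $z$ and $n$. Suppose $U\in\mathcal C_z$, and let $\tilde U=U-t\psi_z$ with $t\in[T/2,T]$.

On the support of $\psi_z$ we have $u\ge\Lambda/2$, so $\tilde u>-\Lambda$ and $\tilde\beta\ge0$ there. By (A.11) and $\nu\le A_1$,

$$\|\tilde g-g\|_*^2\le t\langle\psi_z,\beta\rangle\le T\omega^2\sum_{|x-z|\le\omega}|\beta(x)|\le C\omega^2 .$$

Together with (A.10), this gives

$$|\tilde u'(z)|\le C\omega,\qquad|\tilde u''(x)+2t|\le C\omega^{1/3}+A_1|x-z|^{1/3}\quad\text{for }|x-z|\le R/4. \tag{A.13}$$

Now fix $\tilde U$, and hence $\tilde u$. Call $(z,t)$ admissible if $t\in[T/2,T]$ and $\tilde U+t\psi_z\in\mathcal C_z$. By (A.13) at $x=z$, the admissible values of $t$ for a given $z$ lie in an interval of length $C\omega^{1/3}$.

Suppose $z$ has an admissible $t$. Then (A.13) gives $\tilde u''\le-T/2$ on $[z,z+R']$, where $R'>0$ does not depend on $\omega$. Any other center $z'$ in this interval with an admissible value satisfies

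$$(z'-z)T/2\le|\tilde u'(z)|+|\tilde u'(z')|\le C\omega .$$

The centers are $\omega/4$-separated. So each interval of length $R'$ contains at most $C$ centers with an admissible value, and the same then holds for $[0,1]$. Integrating over a Gaussian $\tilde U$ gives

$$\sum_z\int_{T/2}^T\Pr(U+t\psi_z\in\mathcal C_z)\,dt\le C\omega^{1/3}.$$

On $\mathcal A$, summation by parts gives $|\langle U,\psi_z\rangle_*|\le\|U\|_\infty\|\psi_z^{(2r+2)}\|_\infty\le C$. Therefore

$$\Pr(U+t\psi_z\in\mathcal C_z)=E\Big[1_{\mathcal C_z}\,e^{t\langle U,\psi_z\rangle_*-t^2\|\psi_z\|_*^2/2}\Big]\ge c\Pr(\mathcal C_z).$$

This proves (A.12).

**Step 4: clusters at true knots.** Near $S_0$ the mass of $\beta$ may be arbitrarily large, so Step 3 does not apply. For $z\in S_0$ and fixed $R$, write $\mathcal C=\mathcal C(z,\omega,R)$. We prove

$$\lim_{\omega\downarrow0}\limsup_{n\to\infty}\sup_{f,z}\Pr(\mathcal C)=0. \tag{A.14}$$

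*Case $r\ge3$.* On $\mathcal C$, Taylor expansion and (A.10) give

$$u(x)=\Lambda+\tfrac16u'''(z)(x-z)^3+O\big(\omega^{1/3}+|x-z|^{10/3}\big).$$

Take $x=z\pm\omega^{1/10}$, rounded to the grid. Since $u\le\Lambda$, we obtain $|u'''(z)|\le C\omega^{1/30}$.

Let $\phi(x)=\chi((x-z)/R)(x-z)^3$, and suppose that $U$ and $\tilde U=U+t\phi$ both lie in $\mathcal C$. Both lie in $\mathcal A$, so $|t|\le C$. At the knots of either fit, $|\phi|\le\omega d^2$. Thus (A.11) gives $\|\tilde g-g\|_*^2\le|t|\omega(\nu+\tilde\nu)\le C\omega$. It follows that

$$6|t|\le|\tilde u'''(z)|+|u'''(z)|+\|\tilde g-g\|_*\le C\omega^{1/30}.$$

Every line in direction $\phi$ therefore meets $\mathcal C$ in a set of $\|\cdot\|_*$-diameter at most $C\omega^{1/30}$. Hence $\Pr(\mathcal C)\le C\omega^{1/30}$.

*Case $r=2$.* In the original scale, with $j=nz$ and $1\le p\le\delta n$,

$$\hat u_{j+p}-\hat u_j-p\nabla\hat u_j-\binom{p+1}2\nabla^2\hat u_j=\sum_{l=1}^p\binom{p-l+2}2(\hat f-f-\varepsilon)_{j+l}.$$

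On $\mathcal C$, the left side is at most $Cn^{5/2}\omega^{1/3}$, by (A.10) and $\hat u\le\lambda$. The weight vector on the right has norm of order $p^{5/2}$, and its normalization $\theta_p$ satisfies the hypotheses of Lemma A.2. Since $\|\hat f-f\|\le\|g\|_*+\|P\varepsilon\|$, we obtain

$$-\theta_p^T\varepsilon\le A_1+\|P\varepsilon\|+C\omega^{1/3}(n/p)^{5/2}.$$

Take $p_l=Q^l\lfloor\delta n/Q^N\rfloor$ for $l=1,\dots,N$. For every $N$ and $t$, the limit superior in (A.14) is at most

$$\pi_N(A_1+t+1)+\Pr(\|P\varepsilon\|>t).$$

Let $N\to\infty$ and then $t\to\infty$.

**Step 5: conclusion.** Fix $\alpha_0>0$. By (A.7), there are $A$ and an integer $K$ with $\Pr(\mathcal A^c)+\Pr(|\hat S|>K)\le\alpha_0$.

Using (A.14) and $|S_0|\le1/\delta$, choose radii $R_0/2=\omega_0>\omega_1>\dots>\omega_{K+1}$ successively so that, for large $n$,

$$\Pr\Big(\bigcup_{z\in S_0}\bigcup_{l=0}^K\mathcal C(z,\omega_{l+1},\omega_l)\Big)\le\alpha_0 .$$

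Put $d_0=\omega_{K+1}/2$. Using (A.12), choose radii $d_0=\omega_0'>\dots>\omega'_{K+1}$ so that, for large $n$,

$$\Pr\Big(\bigcup_{z:\,d(z)\ge d_0}\bigcup_{l=0}^K\mathcal C(z,\omega'_{l+1},\omega'_l)\Big)\le\alpha_0 .$$

Suppose that $\mathcal A$ holds, that $|\hat S|\le K$, and that two nonadjacent knots $x,x'$ satisfy $|x-x'|\le\omega'_{K+1}$.

If $d(x)<d_0$, both knots lie within $\omega_{K+1}$ of some $z\in S_0$. One of the $K+1$ annuli $\omega_{l+1}<|\cdot-z|<\omega_l$ contains no knot, so the first union occurs. If $d(x)\ge d_0$, the same argument with $z=x$ shows that the second union occurs.

Thus, with probability at least $1-3\alpha_0$, the event $\mathcal A$ holds and nonadjacent knots are more than $\omega'_{K+1}$ apart. This implies $\Omega_{\lfloor\theta n\rfloor}$ whenever $\theta\le\min\{\omega'_{K+1}/3,\ R_0,\ \Lambda^{1/(r+1/2)}\}$. ∎

### A.6 Proof of Corollary 1

Let $b_j(i)=\binom{i-j-1}{r}1\{i>j\}$, so that $Db_j$ is the $j$th coordinate vector. If $j=\lfloor nz\rfloor$, then $(i/n-z)_+^r=r!\,n^{-r}b_j(i)+O(1/n)$ uniformly in $i$. Hence $f=f^0+f^1$ belongs to a class $\mathcal S_n(\delta,B)$, with $\|f^1\|\to0$. The laws of $y$ under $f$ and $f^0$ therefore merge in total variation.

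In the notation of Appendix A.5, $|\beta^0(z)|\asymp\sqrt n$ for $z\in S_0$. By (A.7),

$$\langle\chi_z,\beta\rangle=\beta^0(z)+O_P(1),\qquad\nu=O_P(1).$$

So some knot lies within $O_P(n^{3/4})=o_P(h)$ observations of $nz$. By Theorem 4(a), with probability tending to one, exactly one change point lies within $2h$ of $nz$, and it is within one observation of that knot.

At this change point, $\|\eta\|\asymp h^{r+1/2}$. Moving the knot of the truncated power by $o(h)$ changes that vector on the window by $o(h^{r+1/2})$ in norm. Thus

$$|\eta^Tf|/\|\eta\|\asymp h^{r+1/2}n^{-r}\to\infty.$$

At every change point farther than $2h$ from the true knots, $f$ is a polynomial on the window, so $\eta^Tf=0$. Both claims about the p-values now follow from Theorem 4(b). ∎

### A.7 Proof of Theorem 5

We first show that $\|\hat f\|_\infty=O_P(n^{-1/2})$. For the first step, this holds because $\hat f=P\varepsilon$. For the full fit, (A.7) with $S_0$ empty gives $\|\hat f\|=O_P(1)$ and $\|D\hat f\|_1=O_P(n^{-r-1/2})$. Expanding in the vectors $b_j$ shows that $\hat f$ is uniformly within $O_P(n^{-1/2})$ of a polynomial. That polynomial has norm $O_P(1)$, so its entries are $O_P(n^{-1/2})$.

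Under both rules, the rescaled dual vector has a tight Hölder seminorm. Also, $\lambda/n^{r+1/2}$ is bounded away from zero in probability, by Lemma A.3 in the case of the first step. Since $h=o(n)$, all detected windows lie inside $[1,n]$ with probability tending to one.

By Lemma A.1, the polynomial fits to $\varepsilon$ on these windows are uniformly $O_P(\sqrt{\log n/h})=o_P(1)$. Hence $y-\hat f=\xi_j+o_P(1)$ entrywise, uniformly over the detected windows.

At every knot $j$ and for every $p\ge1$,

$$\hat s_j(\hat u_{j-p}-2\hat u_j+\hat u_{j+p})\le0.$$

With $e=y-\hat f$, the expression in parentheses equals

$$\sum_{i=j-p+1}^je_i-\sum_{i=j+1}^{j+p}e_i\quad(r=0),\qquad\qquad\sum_l(p-|l|)_+\,e_{j+1+l}\quad(r=1).$$

The normalized weight vectors $\theta_p$ satisfy the hypotheses of Lemma A.2. Choose $N$ with $2\pi_N(2)<\alpha$, put $p_l=Q^l$, and for large $n$ define

$$B_n=\Big\{\xi:\max_{l\le N}\theta_{p_l}^T\xi\le1\Big\}\cup\Big\{\xi:\max_{l\le N}\big(-\theta_{p_l}^T\xi\big)\le1\Big\}.$$

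Since $N$ is fixed, every $\xi_{\hat\tau_k}$ lies in $B_n$ with probability tending to one. At a deterministic location, $\theta_{p_l}^T\xi_j=\theta_{p_l}^T\varepsilon+o_P(1)$. Therefore $\gamma_h(B_n)\le2\pi_N(2)+o(1)\le\alpha$ for large $n$.

It follows that $\Delta(0,h)\ge(1-\alpha)\Pr(J\ge1)-o(1)$ for every $\alpha$. The bound $\Delta(0,h)\le\Pr(J\ge1)$ is immediate. For the full fit, Lemma A.3 bounds $\Pr(J\ge1)$ away from zero. ∎

## Bibliography

Candès, E. J. and Fernandez-Granda, C. (2013). Super-resolution from noisy data. *Journal of Fourier Analysis and Applications*, 19.

Carrington, R. and Fearnhead, P. (2025). Improving power by conditioning on less in post-selection inference for changepoints. *Statistics and Computing*, 35.

Duval, V. and Peyré, G. (2017). Sparse regularization on thin grids I: the Lasso. *Inverse Problems*, 33.

Duy, V. N. L. and Takeuchi, I. (2022). More powerful conditional selective inference for generalized lasso by parametric programming. *Journal of Machine Learning Research*, 23.

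Gavioli-Akilagun, S. and Fryzlewicz, P. (2025). Fast and optimal inference for change points in piecewise polynomials via differencing. *Electronic Journal of Statistics*, 19.

Green, A. and Taylor, J. (2025). Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059.

Hyun, S., G'Sell, M. and Tibshirani, R. J. (2018). Exact post-selection inference for the generalized lasso path. *Electronic Journal of Statistics*, 12.

Jewell, S., Fearnhead, P. and Witten, D. (2022). Testing for a change in mean after changepoint detection. *Journal of the Royal Statistical Society, Series B*, 84.

Kim, S.-J., Koh, K., Boyd, S. and Gorinevsky, D. (2009). $\ell_1$ trend filtering. *SIAM Review*, 51.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association*, 116.

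Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association*, 120.

Lindgren, G. (1970). Some properties of a normal process near a local maximum. *Annals of Mathematical Statistics*, 41.

Liu, K., Markovic, J. and Tibshirani, R. (2018). More powerful post-selection inference, with application to the Lasso. arXiv:1801.09037.

Mehrizi, R. V. and Chenouri, S. (2020). Detection of change points in piecewise polynomial signals using trend filtering. arXiv:2009.08573.

Mehrizi, R. V. and Chenouri, S. (2021). Valid post-detection inference for change points identified using trend filtering. arXiv:2104.12022.

Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

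Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Annals of Statistics*, 49.

Taylor, J. E., Loftus, J. R. and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac–Rice formula. *Annals of Statistics*, 44.

Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Annals of Statistics*, 42.

Tibshirani, R. J. and Taylor, J. (2011). The solution path of the generalized lasso. *Annals of Statistics*, 39.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Annals of Statistics*, 40.

Zhao, S., Witten, D. and Shojaie, A. (2021). In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statistical Science*, 36.
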